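# Sequential Assignment with Capacity Constrained Verification and a Waiting List

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns $k$ identical objects to $n$ agents who arrive in sequence, and can verify $m<k$ of their reports. When every decision is immediate, Taori (2026) shows that it does not matter which agents receive an object unverified, or whether verification is random. We ask what happens if one agent at a time may be kept waiting. We assume i.i.d. types with a continuous positive density, require truth-telling in dominant strategies, and let $n\to\infty$ with $k/n$ and $m/n$ fixed. One waiting place reduces the loss against the fluid upper bound from an unbounded quantity to an explicit constant, and $o(\sqrt{n/\log n})$ places do no better in the limit. Both indifferences disappear: the limiting schedule of screening probabilities is unique, and deterministic mechanisms with one place have unbounded loss. For an unlimited list we find the limiting loss, and an exactly optimal mechanism whenever $n(n-k)/(n-k+m)$ is an integer.

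## 1. Introduction

We consider a principal who assigns $k$ objects to $n$ sequentially arriving agents without using transfers. An agent's value to the principal is private, and only $m<k$ reports can be checked. Some agents must therefore be *waived*, that is, given an object without a check. The others are *screened*: they are rejected after a low report and verified after a high one. Taori (2026) proves that, when each agent must be answered on arrival, the timing of the waivers is irrelevant. The principal may waive the first $k-m$ agents, waive the last $k-m$, or decide by lottery.

Consider, for instance, an employer who can check the references of only some of her hires. She rarely has to answer every applicant on the spot, since she can usually keep one file open while she reads the next. Does this small freedom matter, and does it select one of the many mechanisms that were previously optimal?

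We measure performance by the loss against the fluid bound, in which capacities need only hold on average. Let $\theta=(n-k+m)/n$ be the share of agents to be screened, and put

$$
\psi(\theta)=\begin{cases}4\theta, & \theta\le 1/2,\\[2pt] 2+\log\dfrac{\theta}{1-\theta}, & \theta>1/2.\end{cases}
$$

For dominant-strategy mechanisms, i.i.d. types with a continuous positive density, and fixed $k/n$ and $m/n$, the smallest loss has the following limits. The constant $\kappa$ is defined in Section 3.

| Waiting places | Limiting loss |
|---|---|
| none | $\infty$ |
| one, deterministic mechanisms only | $\infty$ |
| between one and $o(\sqrt{n/\log n})$ | $\kappa\,\psi(\theta)$ |
| unlimited | $\kappa\,\theta$ |

The loss arises because rejections and checks are used up unevenly, which forces the cutoff to move. Without a list, an agent screened with probability $x$ adds variance of order $x$ to the balance between the two. Spreading the screening over more agents then gains nothing. With one place, the lotteries of two agents can be coupled so that their outcome leaves the balance unchanged, and the variance falls to order $x^2$. The principal now strictly prefers to screen many agents lightly, especially near the end, when an imbalance is hardest to correct. Surplus objects and patience are both needed: if $m=k$, a list of size $o(\sqrt{n/\log n})$ leaves the loss unbounded.

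## 2. Literature Review

Our starting point is Taori (2026). The payoff equivalence proved there reduces the model with immediate decisions to the problem of Derman, Lieberman and Ross (1972), with $m$ objects and $n-k+m$ agents. The regret in that problem grows logarithmically for uniform types (Lueker, 1998; Bray, 2019), so the first row of the table is essentially known. Xie, Ma and Xin (2025) and Xu, Glynn and Ye (2024) study delay and batching in online allocation when values are observed. In our model the gain from delay comes through the design of the verification lotteries.

Allocation with verification and no transfers goes back to Ben-Porath, Dekel and Lipman (2014). Epitropou and Vohra (2019) study sequential arrivals, and Li and Chen (2026) a queueing model, both with a cost per check. Erlanson and Kleiner (2024) solve the static problem with a capacity on checks under Bayesian incentive constraints. They observe that their optimum is not ex post incentive compatible. Our unlimited list is the dominant-strategy version of their problem, for which we know of no earlier solution.

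We borrow several tools. Our two-agent lottery is a step of pivotal and balanced sampling (Deville and Tillé, 1998, 2004). The lower bound uses martingale multipliers, in the spirit of Brown, Smith and Sun (2010). For the unlimited list we use the systematic sampling of Madow (1949), and a flow argument of the kind that Aggarwal et al. (2005) use for hat-guessing problems.

Section 3 sets out the model and Section 4 proves the main theorem. Section 5 determines what role lotteries play and treats the unlimited list. Section 6 concludes, and two lemmas are proved in the Appendix.

## 3. Model

Let $1\le m<k<n$. Types $t_1,\dots,t_n$ are independent, with common c.d.f. $F$, mean $\mu$, and a continuous, strictly positive density $f$ on $[0,1]$. Each agent wants an object and does not care when she receives it. The principal earns the sum of the recipients' types and commits to a direct mechanism.

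In period $i$, agent $i$ arrives, observes the history, and reports a type. The principal may then *settle* any of the agents present, in one of three ways: reject her, waive her, or verify her. A verified agent receives an object if and only if she was truthful. After a failed check the object is withheld, and the mechanism continues as if the check had been passed.

At most $k$ agents are waived or verified, and at most $m$ are verified. At most $B$ agents remain unsettled at the end of any period, and none at the end of period $n$.

A mechanism is *incentive compatible* if, after every history and for every profile of later reports, the truth maximises the agent's chance of an object. This chance is taken over the lotteries not yet drawn. For $B=0$ this is Taori's model and incentive constraint.

Let $Y_i$ indicate that agent $i$ is rejected, and let $X_i$ indicate that she is screened, meaning rejected or verified. Let $\rho_i(\mathbf t)$ and $v_i(\mathbf t)$ be her probabilities of rejection and verification at the report profile $\mathbf t$. Incentive compatibility implies

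$$\rho_i(t_i,t_{-i})\le \rho_i(t_i',t_{-i})+v_i(t_i',t_{-i})\quad\text{for all } t_i,\,t_i',\,t_{-i}.$$

Hence $x_i(t_{-i}):=\operatorname{ess\,sup}_{t_i}\rho_i(t_i,t_{-i})$ satisfies, almost surely,

$$\rho_i\le x_i\le \rho_i+v_i. \tag{1}$$

We write $s_i=\rho_i+v_i-x_i\ge0$ for the slack. Define

$$d=n-k,\quad N=d+m,\quad \theta=\frac Nn,\quad p=\frac dN,\quad q=1-p,\quad c=F^{-1}(p),\quad \kappa=\frac{pq}{2f(c)},$$

and let $\xi_i=\mathbf 1\{t_i\le c\}-p$. The *fluid bound* is

$$U=n\mu-N\int_0^c t\,dF(t).$$

It is the payoff from screening $N$ agents at the cutoff $c$, which uses $d$ rejections and $m$ checks on average. The *loss* $L$ of a mechanism is $U$ minus its expected payoff. Lemma 1 in the Appendix shows that $L\ge0$. Let $L_B$ be the infimum of $L$ over incentive compatible mechanisms with $B$ places.

All limits are taken as $n\to\infty$ with $F$, $k/n$ and $m/n$ fixed.

## 4. Optimal Mechanism

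Our mechanism gives each agent a class, low or high, and a *weight* in $[0,1]$, which is her current probability of being screened. She is settled as soon as her weight is $0$ or $1$. At weight $0$ she is waived. At weight $1$ she is rejected if low and verified if high.

Let $a$ be $d$ minus the total weight of the low agents so far, and let $b$ be $m$ minus the total weight of the high agents. The state is $(r,R,P)$, where $r$ is the number of agents yet to report and $(a,b)=R\,(P,1-P)$. The initial state is $(n,N,p)$. Put $\zeta=n^{-1/10}$.

**Definition 1.** The *balanced-lottery mechanism* proceeds as follows in state $(r,R,P)$.

1. *Stages.* The second stage begins with the first period in which $R\le(\frac12-\zeta)r$. Earlier periods form the first stage. Let $\gamma=1/R$ in the first stage and $\gamma=2/r$ in the second.

2. *Report.* The arriving agent is low if her report is at most $F^{-1}(P)$, and high otherwise. She receives weight $x=\gamma R$. Thus $R$ falls to $R-x$, and $P$ becomes
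$$P'=P-\frac{\gamma}{1-\gamma}\bigl(\mathbf 1\{\text{low}\}-P\bigr).$$

3. *Lottery.* Suppose two agents now have weights in $(0,1)$. Draw a line through their pair of weights. Its direction is $(1,-1)$ if their classes agree. Otherwise it is $(P',1-P')$, with the low agent listed first. Move to one of the two points where the line leaves $[0,1]^2$, with probabilities that make the expected move zero.

4. *Halting.* At the start of a period, halt if $|P-p|>\zeta$, if $r\le n^{1/3}$, or if $R>r/2$ in the second stage. Round the weight of the waiting agent, if any, to $0$ or $1$ by a mean-preserving lottery. Then reject the next $a$ arrivals and waive the rest.

Let $\Lambda=4\theta$ if $\theta\le\frac12$ and $\Lambda=1/(1-\theta)$ otherwise. Define

$$x^*(u)=\min\{1,\ \Lambda(1-u)/2\},\qquad u\in[0,1].$$

Our main result is the following.

**Theorem 1.** *Suppose $1\le B=o(\sqrt{n/\log n})$.*

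*(i) $L_B\to\kappa\psi(\theta)$. The balanced-lottery mechanism, which uses one place, attains this limit.*

*(ii) Every sequence of incentive compatible mechanisms with $B$ places and loss tending to $\kappa\psi(\theta)$ satisfies*
$$\frac1n\sum_{i=1}^n\bigl(EX_i-x^*(i/n)\bigr)^2\to0.$$

When $\theta>\frac12$, the principal thus screens with certainty until the agents still to be screened are as numerous as her waivers. She then lets the screening probability fall linearly to zero. When $\theta\le\frac12$, it falls linearly from the start.

The intuition is that the lottery in step 3 never changes the cutoff. Only the report does, and it moves the cutoff by an amount of order $x/R$. This distortion affects the $R$ agents still to be screened, so it costs about $\kappa x^2/R$. The schedule $x^*$ minimises the sum of these costs. The converse rests on (1): an agent's screening probability cannot respond to her own type, so the imbalance created by that type cannot be hedged away.

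**Proof.**

*Step 1: feasibility and incentives.* Before halting, $x\le1$ and $\gamma=O(1/r)$. For large $n$ we therefore have $|P'-p|\le2\zeta$, so $a,b\ge0$ after each report.

A lottery between agents of the same class leaves $(a,b)$ unchanged. Between different classes it moves $(a,b)$ along $(P',1-P')$, so it preserves $P'$. In that case $a$ plus the weight of the unsettled low agent is a positive integer. Hence $a\ge0$ whatever her new weight is. The same argument applies to $b$ and to the final rounding. Each lottery settles at least one agent, so one place suffices.

In the first stage $r-R=k-m$. A second-stage period that starts with $R\le r/2$ ends with $R\le r/2+1\le r-1$. So at halting enough agents remain to complete the rejections. In total, exactly $d$ agents are rejected and at most $m$ are verified.

Whatever the later reports, an agent's weight is a martingale that starts at $x$ and ends in $\{0,1\}$. She wins with probability $1-x$ after a low report or a false high report, and with probability $1$ after a true high report. Reports made after halting are ignored. The mechanism is therefore incentive compatible.

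*Step 2: the loss of the mechanism.* Let $G(u)=\int_0^uF^{-1}(y)\,dy$, so that $U=n\mu-NG(p)$. An agent who arrives before halting contributes $xG(P)$ to the expected sum of rejected types. Let $R'$ be the value of $R$ at the end of her period. The lottery preserves both $P'$ and the mean of $R$. Taylor's theorem then gives, conditionally on the state,

$$xG(P)+E[R'G(P')]-RG(P)=(R-x)\,E[G(P')-G(P)]=(\kappa+o(1))R\gamma^2 .$$

Here we used $EP'=P$, $\operatorname{Var}P'=P(1-P)\gamma^2/(1-\gamma)^2$ and $G''(p)=1/f(c)$. The $o(1)$ term is uniform. The rejections made after halting cost at most $ER_{\rm halt}$ in expectation. Summing over periods,

$$L\le(\kappa+o(1))\,E\sum R\gamma^2+ER_{\rm halt}.$$

Unless it is halted, the first stage ends at a deterministic pair $(r_0,R_0)$, with

$$R_0/n\to\min\{\theta,1-\theta\},\qquad r_0/n\to\min\{1,2(1-\theta)\}.$$

It contributes at most $\log(N/R_0)$ to the sum.

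In the second stage $ER'=R(r-2)/r$, so $R/(r(r-1))$ is a martingale until halting. This stage contributes at most

$$\sum_{r=1}^{r_0}\frac4{r^2}\cdot\frac{R_0\,r(r-1)}{r_0(r_0-1)}\le\frac{4R_0}{r_0}.$$

Moreover, $\log(N/R_0)+4R_0/r_0\to\psi(\theta)$.

It remains to bound $ER_{\rm halt}$. The process $P$ is a martingale. In the second stage, $R/r$ is a supermartingale that starts at or below $\frac12-\zeta$. Both have increments $O(1/r)$. By Azuma's maximal inequality, the probability of halting while $r>n^{1/3}$ is $\exp(-\Omega(\zeta^2n^{1/3}))=o(1/n)$. Halting at $r=\lfloor n^{1/3}\rfloor$ contributes at most $R_0r(r-1)/(r_0(r_0-1))=O(n^{-1/3})$. Hence $ER_{\rm halt}\to0$ and $\limsup L\le\kappa\psi(\theta)$.

*Step 3: a lower bound for all mechanisms.* Take incentive compatible mechanisms with $B$ places and bounded loss. Let $S_j$ be $N$ minus the number of agents who have been settled by rejection or verification by the end of period $j$. Consider any martingale $\pi_j=\pi_j(t_1,\dots,t_j)$ with $\pi_0=0$ and increments $O(1/n)$. Lemma 2 in the Appendix shows that

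$$L\ge\sum_iE[\pi_nX_i\xi_i]-\frac{f(c)}2\sum_jE\bigl[(\pi_j-\pi_{j-1})^2S_{j-1}\bigr]-o(1), \tag{2}$$

$$E\Bigl[\max_j|\pi_j|\sum_is_i\Bigr]=o(1). \tag{3}$$

Put $\bar x_j=EX_j$ and $\bar R_j=\sum_{i\ge j}\bar x_i$. By Lemma 1, $\sum_iEs_i=O(1)$, $\bar R_1=N+O(1)$ and $ES_{j-1}=\bar R_j+O(B)$. Fix $\eta>0$ and take

$$\pi_j=\sum_{i\le j}\alpha_i\xi_i,\qquad \alpha_i=\frac{\bar x_i}{f(c)(\bar R_i+\eta n)}.$$

Since $x_i$ does not depend on $t_i$, we have $E[\xi_jx_i\xi_i]=0$ for $j\ne i$. Together with (3), this shows that the first sum in (2) equals $pq\sum_i\alpha_i\bar x_i+o(1)$. The second sum equals $pq\sum_j\alpha_j^2\bar R_j+o(1)$. Therefore

$$L\ge\kappa\sum_{j=1}^n\frac{\bar x_j^2}{\bar R_j+\eta n}-o(1). \tag{4}$$

Let $x^n(u)=\bar x_{\lceil nu\rceil}$. Every subsequence has a further subsequence along which $x^n$ converges weakly in $L^2[0,1]$ to some $x$, and $\|x^n-x\|^2$ converges to some $\chi\ge0$. Then $0\le x\le1$ and $\int x=\theta$. Also $\bar R_{\lceil nu\rceil}/n$ converges uniformly to $R(u):=\int_u^1x$.

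Expand $(x^n)^2$ around $x$ in (4). The cross term vanishes in the limit. Letting $\eta\downarrow0$ afterwards, we obtain along this subsequence

$$\liminf L\ge\kappa\bigl(\Phi(x)+\chi/\theta\bigr),\qquad \Phi(x):=\int_{\{R>0\}}\frac{x(u)^2}{R(u)}\,du. \tag{5}$$

*Step 4: minimising $\Phi$.* For $R>0$ let $g(R)=\min_{0<y\le1}(y/R+\Lambda/y)$. The unique minimiser is $y=\min\{1,\sqrt{\Lambda R}\}$. Thus $g(R)=2\sqrt{\Lambda/R}$ if $\Lambda R\le1$, and $g(R)=1/R+\Lambda$ otherwise. Integrating the inequality $x^2/R+\Lambda\ge g(R)\,x$ over $\{R>0\}$ gives

$$\Phi(x)+\Lambda\ge\int_0^\theta g(R)\,dR=\Lambda+\psi(\theta).$$

Equality requires $R>0$ on $[0,1)$ and $-R'=\min\{1,\sqrt{\Lambda R}\}$ almost everywhere. With $R(0)=\theta$, this forces $x=x^*$.

By (5), the limiting loss is at least $\kappa\psi(\theta)$, which with Step 2 proves (i). If it equals $\kappa\psi(\theta)$, then $x=x^*$ and $\chi=0$ along every subsequence as above. This proves (ii). ∎

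Step 3 also applies when $m=k$. Bounded loss would then give $x\equiv1$ and $\Phi(x)=\infty$, contradicting (5). A short list therefore cannot bound the loss unless objects outnumber checks.

## 5. Properties of Probabilistic Verification

Theorem 1(ii) concerns ex ante probabilities. A deterministic mechanism could match them by interleaving waived and screened agents, or by using other agents' reports as coins. We now show that no such device can replace the lotteries.

**Theorem 2.** *The loss of every sequence of deterministic incentive compatible mechanisms with one waiting place tends to infinity.*

To see why, suppose the waiting agent's chance of being screened responds to the newcomer's type. This response cannot depend on her own report. If it offsets the newcomer's effect when she is low, it reinforces that effect when she is high. Without lotteries, the uncertainty about her outcome has to be resolved through such responses.

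**Proof.** Suppose the loss is bounded along a subsequence. Here $x_i,s_i\in\{0,1\}$ and $X_i=x_i+s_i$. Write $E_j$ for expectation given $t_1,\dots,t_j$, and let $D_j=E_j-E_{j-1}$. Fix $\eta>0$ and put

$$\Delta_j=D_j\sum_{i\le j}X_i\xi_i,\qquad \omega_j=\frac1{S_{j-1}^++\eta n},\qquad \pi_j-\pi_{j-1}=\frac{\omega_j\Delta_j}{f(c)}.$$

Only agent $j$ and the waiting agent contribute to $\Delta_j$, so $|\Delta_j|\le2$. The multiplier $\omega_j$ is known at the end of period $j-1$, is nondecreasing in $j$, and is at most $1/(\eta n)$.

Since $E[\pi_{i-1}x_i\xi_i]=0$, equation (3) shows that the first sum in (2) equals $\sum_jE[\omega_j\Delta_j^2]/f(c)+o(1)$. As $\omega_j^2S_{j-1}\le\omega_j$, it follows that

$$\sum_jE[\omega_j\Delta_j^2]\le2f(c)L+o(1).$$

For $i<j$, let $W_{ij}$ indicate that agent $i$ is waiting at the end of period $j-1$. Define

$$z_{ij}=D_jx_i,\qquad h_j=E_{j-1}x_j=E_jx_j,\qquad \tilde\Delta_j=h_j\xi_j+\sum_{i<j}W_{ij}\,\xi_iz_{ij}.$$

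Then

$$\Delta_j-\tilde\Delta_j=D_j(s_j\xi_j)+\sum_{i<j}W_{ij}\xi_iD_js_i,\qquad (1-W_{ij})z_{ij}=-(1-W_{ij})D_js_i.$$

Summed over their indices, the expected squares of these two expressions are $O(\sum_iEs_i)=O(1)$. After multiplication by $\omega$ they are $o(1)$. In particular,

$$A:=\sum_jE[\omega_j\tilde\Delta_j^2]\le4f(c)L+o(1).$$

Let $\Gamma_{ij}=E_{j-1}[z_{ij}\xi_j]$. When $W_{ij}=1$,

$$E_{j-1}\tilde\Delta_j^2=pq\,h_j^2+2h_j\xi_i\Gamma_{ij}+\xi_i^2E_{j-1}z_{ij}^2 .$$

This is at least $\xi_i^2E_{j-1}z_{ij}^2$ whenever $\xi_i\Gamma_{ij}\ge0$. Using $\omega_j\ge\omega_i$, and removing the factors $W_{ij}$ at a total cost of $o(1)$, we obtain

$$A\ge\sum_{i<j}E\bigl[\omega_i\mathbf 1\{\xi_i\Gamma_{ij}\ge0\}\,\xi_i^2z_{ij}^2\bigr]-o(1).$$

None of $\omega_i$, $\Gamma_{ij}$ and $z_{ij}$ depends on $t_i$. Integrating over $t_i$ gives

$$A\ge pq\min\{p,q\}\sum_{i<j}E[\omega_iz_{ij}^2]-o(1). \tag{6}$$

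Next, the definition of $\tilde\Delta_j$ gives

$$pq\sum_jE[\omega_jh_j^2]\le2A+2\sum_{i<j}E[\omega_jW_{ij}z_{ij}^2]. \tag{7}$$

In the last sum we may replace $\omega_j$ by $\omega_i$. Indeed, $W_{ij}\le W_{il}$ for $i<l\le j$, so the difference is at most

$$\sum_lE\Bigl[(\omega_l-\omega_{l-1})\sum_{i<l}W_{il}\,E_{l-1}\sum_{j\ge l}z_{ij}^2\Bigr]\le\frac1{\eta n}.$$

The last bound holds because at most one agent waits and the conditional variance of $x_i$ is at most $1$.

Since $x_i\in\{0,1\}$, we have $E_{i-1}x_i=E_{i-1}x_i^2=h_i^2+E_{i-1}\sum_{j>i}z_{ij}^2$. So (6) and (7) imply

$$\sum_iE[\omega_iX_i]\le CL+o(1),$$

where $C$ depends only on $p$ and $f(c)$.

When the $l$-th screened agent arrives, at least $l-2$ screened agents have been settled. For $l\le N$, her multiplier is therefore at least $1/(N-l+2+\eta n)$. By Lemma 1, the number of screened agents falls short of $N$ by $O(1)$ in expectation. Hence $\log(1+\theta/\eta)\le C\liminf L$ for every $\eta>0$, a contradiction. ∎

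When $B=0$, one of the optimal mechanisms is deterministic (Taori, 2026, second theorem). Theorem 2 therefore also gives $L_0\to\infty$.

We turn to an unlimited list, $B\ge n-1$, where the principal can hear every report before acting.

**Definition 2.** The *rank mechanism* orders the reports, breaking ties by index, and then draws $w$ uniformly from $[0,1)$. The agent with the $j$-th lowest report is screened if $[(j-1)\theta,j\theta)$ contains one of the points $w,w+1,\dots,w+N-1$. She is rejected if that point is among the first $d$, and verified otherwise. All other agents are waived.

Every agent is waived with probability $1-\theta$ whatever the reports, so this mechanism is incentive compatible.

**Theorem 3.** *Let $B\ge n-1$.*

*(i) If $np$ is an integer, the rank mechanism is optimal, and so is some deterministic mechanism.*

*(ii) For all $n,k,m$, the rank mechanism is within $1/((n+1)\min f)$ of the optimum. Moreover, $L_B\to\kappa\theta$.*

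**Proof.** Let $\ell=\lfloor np\rfloor\in\{1,\dots,n-1\}$. Fix $z\in(0,1)$, and put $u=F(z)$ and $J=\#\{i:t_i\le z\}$. For any incentive compatible mechanism, define

$$H=\sum_{t_i>z}\rho_i,\qquad x^-=\sum_{t_i\le z}x_i,\qquad x^+=\sum_{t_i>z}x_i.$$

The expected sum of rejected types is $\int_0^1EH\,dz$. Under the rank mechanism, $H=(d-\theta J)^+$.

By (1) and the two capacities, $H\ge d-x^-$ and $H\ge x^+-m$. Since also $H\ge0$,

$$H\ge(1-u)\mathbf 1\{J\le\ell\}(d-x^-)+u\mathbf 1\{J\le\ell-1\}(x^+-m).$$

Let $J_{-i}$ count the types at most $z$ among the agents other than $i$. Because $x_i$ does not depend on $t_i$,

$$(1-u)E[x^-\mathbf 1\{J\le\ell\}]=u(1-u)\sum_iE[x_i\mathbf 1\{J_{-i}\le\ell-1\}]=uE[x^+\mathbf 1\{J\le\ell-1\}].$$

The expectation of the lower bound is thus the same for all $(x_i)$. We evaluate it at $x_i\equiv\theta$, where $d-x^-=x^+-m=d-\theta J$. This gives

$$EH\ge E(d-\theta J)^+-u\,\theta(np-\ell)\Pr(J=\ell).$$

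The last term vanishes if $np$ is an integer, so the rank mechanism is then optimal. In general its integral over $z$ is at most the expected gap between the $\ell$-th and $(\ell+1)$-th lowest types. That expected gap is at most $1/((n+1)\min f)$.

Since $N\int_0^ct\,dF=\int_0^1(d-NF(z))^+dz$, the loss of the rank mechanism is

$$\theta\int_0^cE(J-np)^+dz+\theta\int_c^1E(np-J)^+dz.$$

Substitute $z=c+y/\sqrt n$. By the central limit theorem, the rescaled integrand tends to $E(\sqrt{pq}\,\mathcal N-f(c)|y|)^+$, where $\mathcal N$ is standard normal. By Hoeffding's inequality it is dominated by $\exp(-2(y\min f)^2)$. The limit integrates over $y\in\mathbb R$ to $pq/(2f(c))=\kappa$. This proves (ii).

Finally, let $\ell=np$. For each agent $j$, form the bipartite inclusion graph between the $(\ell-1)$-subsets and the $\ell$-subsets of the other agents. Weight $\theta$ on every edge gives these sets degrees $\theta(n-\ell)=m$ and $\theta\ell=d$ respectively. By the integrality of bipartite flows, some subgraph $\mathcal G_j$ has exactly these degrees.

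For agent $i$, let $j$ be the agent with the $\ell$-th lowest report among the others, and let $T$ be the set of the $\ell-1$ others below $j$. Screen $i$ if and only if $(T,T\cup\{i\})$ is an edge of $\mathcal G_j$. A screened agent is rejected if her report is among the $\ell$ lowest, and verified otherwise. Whether she is screened does not depend on her own report, so the mechanism is incentive compatible.

At any profile, the $\ell$ lowest agents share the same $j$, and their edges are all the edges at one $\ell$-subset. So exactly $d$ of them are rejected. The remaining agents share the same $j$ and $T$, so exactly $m$ of them are verified. Given the set of the $\ell$ lowest agents and the identity of the next one, the types in that set are exchangeable. The expected sum of rejected types is therefore $\theta$ times the expected sum of the $\ell$ lowest types, as in the rank mechanism. ∎

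## 6. Conclusion

The payoff equivalence between verified and unverified allocation does not survive a single waiting place. In large markets that place bounds the loss, selects a unique limiting schedule, and makes lotteries indispensable. When $\theta\le\frac12$, the limiting loss with one place is exactly four times that with an unlimited list.

Several questions remain open. We have not determined the loss for lists of intermediate size, or the loss of deterministic mechanisms with two or more places. Our lower bounds use incentive constraints that hold for every profile of later reports, and they need not hold for agents who only have beliefs about those reports. We have also limited how many agents wait, but not how long they wait.

## 7. Appendix

Let $Z_1=\sum_iY_i-d\ge0$ count the excess rejections, and let $Z_2=m-\sum_i(X_i-Y_i)\ge0$ count the unused checks. Then $\sum_iX_i=N+Z_1-Z_2$. Put

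$$\lambda=E(c-t_1)^+\in(0,c),\qquad e_i=Y_i-X_i\mathbf 1\{t_i\le c\}.$$

Note that $(t_i-c)e_i\ge0$ and $|e_i|\le X_i$.

**Lemma 1.** *Every incentive compatible mechanism satisfies*

$$L=(c-\lambda)EZ_1+\lambda EZ_2+\lambda\sum_iEs_i+\sum_iE\bigl[(t_i-c)e_i-(c-t_i)^+s_i\bigr].$$

*Each bracket has nonnegative expectation conditional on $\mathbf t$. In particular $L\ge0$, and if $L$ is bounded then so is the expectation of*

$$Z:=Z_1+Z_2+\sum_is_i+\sum_i|t_i-c|\,|e_i|.$$

**Proof.** We have $t_iY_i=cY_i+(t_i-c)e_i-(c-t_i)^+X_i$. Since $E[X_i\mid\mathbf t]=x_i+s_i$ and $x_i$ does not depend on $t_i$,

$$E[(c-t_i)^+X_i]=\lambda EX_i-\lambda Es_i+E[(c-t_i)^+s_i].$$

Summing over $i$ and using $cd-\lambda N=N\int_0^ct\,dF$ gives the identity. Conditional on $\mathbf t$, the bracket has mean $(t_i-c)\rho_i$ if $t_i>c$, and $(c-t_i)(x_i-\rho_i)$ otherwise. Both are nonnegative by (1). ∎

**Lemma 2.** *Consider incentive compatible mechanisms with $1\le B=o(\sqrt{n/\log n})$ and bounded loss. Let $\pi_j=\pi_j(t_1,\dots,t_j)$ be a martingale with $\pi_0=0$ and $|\pi_j-\pi_{j-1}|\le K/n$, for a constant $K$. Then (2) and (3) hold.*

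**Proof.** Let $\varepsilon=3K\sqrt{\log n/n}$ and $\delta=\sqrt{\varepsilon/B}$, so that $\varepsilon/\delta=B\delta\to0$. Put $\pi^*=\max_j|\pi_j|\le K$. Azuma's maximal inequality gives $\Pr(\pi^*>\varepsilon)\le2n^{-4}$. Since $Z\le4n$ and $EZ=O(1)$,

$$E[\pi^*Z]=O(\varepsilon). \tag{8}$$

This proves (3).

Let $I_i=\mathbf 1\{|t_i-c|\le\delta\}$. For large $n$ we have $\delta\le\lambda$. In Lemma 1, discard the terms in $Z_1$ and $Z_2$ and the brackets on the events $I_i=0$. The remaining terms in $s_i$ are nonnegative, so

$$L\ge\sum_iE[I_i(t_i-c)e_i]. \tag{9}$$

Next, $\sum_i(X_i\xi_i+e_i)=\sum_i(Y_i-pX_i)=qZ_1+pZ_2$, and $\sum_i(1-I_i)|e_i|\le Z/\delta$. By (8),

$$\sum_iE[\pi_nX_i\xi_i]+\sum_iE[\pi_nI_ie_i]=o(1).$$

Let $\sigma_i$ be the period in which agent $i$ is settled. The process $\pi$ is also a martingale for the full history, including lotteries, and $I_ie_i$ is known in period $\sigma_i$. Hence $E[\pi_nI_ie_i]=E[\pi_{\sigma_i}I_ie_i]$. At most $B+1$ agents are present in any period, so

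$$\sum_iE(\pi_{\sigma_i}-\pi_{i-1})^2\le(B+1)K^2/n.$$

Also $\sum_iEI_i=O(n\delta)$. By the Cauchy–Schwarz inequality, replacing each $\pi_{\sigma_i}$ by $\pi_{i-1}$ changes the sum by $O(\sqrt{B\delta})=o(1)$. Combining this with (9),

$$L\ge\sum_iE[\pi_nX_i\xi_i]+\sum_iE[I_i(t_i-c+\pi_{i-1})e_i]-o(1). \tag{10}$$

The variable in the last expectation is at least $-X_i\phi_i$, where

$$\phi_i=I_i\,|t_i-c+\pi_{i-1}|\;\mathbf 1\{t_i\text{ lies between }c\text{ and }c-\pi_{i-1}\}\le\pi^*.$$

By (3), $\sum_iE[X_i\phi_i]=\sum_iE[x_i\phi_i]+o(1)$. We integrate over $t_i$, using the continuity of $f$, the inequality $x_i\le E[X_i\mid\mathbf t]$, and $\sum_iE\pi_{i-1}^2\le K^2$. This gives

$$\sum_iE[X_i\phi_i]\le\frac{f(c)}2\sum_iE[X_i\pi_{i-1}^2]+o(1). \tag{11}$$

Finally,

$$\sum_iX_i\pi_{i-1}^2=\sum_j(\pi_j^2-\pi_{j-1}^2)\sum_{i>j}X_i,\qquad \sum_{i>j}X_i=S_{j-1}+Z_1-Z_2-C_j,$$

where $C_j\in[0,B+1]$ counts the agents present in period $j$ who are eventually screened. The terms in $Z_1-Z_2$ sum to $\pi_n^2(Z_1-Z_2)$, whose expectation is $o(1)$ by (8). The terms in $C_j$ contribute $O(B/\sqrt n)=o(1)$, because $E|\pi_j^2-\pi_{j-1}^2|\le2K^2n^{-3/2}$. Since $S_{j-1}$ is known at the end of period $j-1$,

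$$E[(\pi_j^2-\pi_{j-1}^2)S_{j-1}]=E[(\pi_j-\pi_{j-1})^2S_{j-1}].$$

Substituting into (11) and (10) gives (2). ∎
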